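\documentclass[letterpaper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Short Proofs for Thresholds of Parities and\\
Unions of Rectangles in Random Walk Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
[Roch, 2006] proved that, in the Noise Sensitivity model, unions of
rectangles over $\{0,\ldots,b-1\}^n$ are efficiently learnable, while
parities cannot be weakly learned from statistical queries. We give short,
self-contained proofs of both theorems. The lower bound comes from the
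observation that two independent noisy pairs almost always span subspaces
with trivial intersection. For the positive result, we show that the ordinary
Goldreich--Levin prefix search works when the components to be resampled are
chosen by the oracle and not by the learner. The same algorithm learns unions
of rectangles from a random walk, and thresholds of parities from a cyclic
random walk.
\end{abstract}

\section{Introduction}

Jackson's Harmonic Sieve~\cite{Ja97} learns DNFs, thresholds of parities
(TOPs) and unions of rectangles (UBOXs) under the uniform distribution. It
needs membership queries in order to locate large Fourier coefficients by the
prefix search of Goldreich and Levin~\cite{GL89} and Kushilevitz and
Mansour~\cite{KM93}. Bshouty, Mossel, O'Donnell and Servedio~\cite{BMOS05},
building on~\cite{BF02}, learned DNFs without such queries, in the Random
Walk and Noise Sensitivity models.

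Roch~\cite{Ro06} then treated the other two classes. His two principal
theorems concern the Noise Sensitivity model: statistical queries cannot
weakly learn parities, and hence TOPs, at noise rate $\omega(\log n)/n$; and
UBOXs are learnable at constant noise rate, and hence from a random walk. He
also learned TOPs from a cyclic random walk. Jackson and Wimmer~\cite{JW14}
later obtained a quasi-polynomial algorithm for TOPs from the usual walk, and
extended the DNF result to more general walks.

We reprove these three results of Roch at full strength. (His cryptographic
separation of the cyclic walk from membership queries is a separate matter,
which we leave aside.) The proof of the lower bound in~\cite{Ro06} splits each
query into first- and second-order parts, characterizes weak learnability in
terms of these parts, and bounds the two kinds separately, one of them by
appeal to~\cite{BF02}. We bound the variance of the whole query at once, by
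linear algebra. Averaging over a random target against an uninformative
oracle is the standard scheme for such bounds; see~\cite{Ke98,BF+94}, and
\cite{BKW03,FG17} for queries on tuples of independent examples.

The main simplification is on the positive side. The search
of~\cite{BMOS05,Ro06} runs over sets of components, up to a prescribed size.
The weight of a set is recovered by inclusion--exclusion from noise
stabilities under conditioned distributions, one for each subset. A series
estimate bounds the total weight of each level, and in~\cite{Ro06} the
frequencies supported on each surviving set are then enumerated. We replace
all of these steps by one identity, Lemma~\ref{lem:weight}. It assigns to
every frequency a nonnegative weight which is the mean of a single bounded
statistic, and these weights have bounded sum by Parseval's identity.

For a fixed set of resampled components, this identity is the one
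behind~\cite{KM93,Ja97}. Its average over a random set is familiar from
random restrictions~\cite{LMN93,OD14}, and for $b=2$ our weights are
rescalings of those of~\cite{BMOS05}. Our observation is that, in this form,
they can be read directly off passive examples and fed to the ordinary prefix
search. To turn the search into a learner we use, in place of boosting,
Feldman's clipped iteration and his inequality~(\ref{eq:sign})
below~\cite{Fe12}; the latter generalizes a bound of Kalai, Samorodnitsky and
Teng~\cite{KST09}. That part is not new, but we prove it in full.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:neg}
contains the lower bound. The algorithm is given in Section~\ref{sec:search}
and applied to UBOXs in Section~\ref{sec:ubox}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning Models}

Fix a constant $b\geq 2$ and identify $[b]=\{0,\ldots,b-1\}$ with
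$\mathbb{Z}_b$. The target is a function $f:[b]^n\to\{1,-1\}$, and $x$ is
uniform over $[b]^n$ in all probabilities and expectations. To {\em update} a
component is to replace it by a fresh uniform value.

A {\bf pair oracle} returns independent, identically distributed examples
$\langle x,y,f(x),f(y),S\rangle$. Here $S\subseteq\{1,\ldots,n\}$ is a random
set independent of $x$, and $y$ results from $x$ by updating the components
in $S$. The {\bf Noise Sensitivity} (NS) model is the case in which each
component belongs to $S$ independently with probability $1-\rho$, the
{\em noise rate}. In positive results $\rho\in(0,1)$ is a constant; the two
endpoints amount to independent uniform examples.

In the {\bf Random Walk} (RW) model the learner watches a labelled walk which
starts at a uniform point and updates one uniformly chosen component per
step. In the {\bf Cyclic Random Walk} (CRW) model the components are updated
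in a fixed cyclic order, which we take to be $1,\ldots,n$.

In the {\bf Statistical Query} version of NS (NS-SQ), the learner submits a
function $\Gamma$ with values in $[-1,1]$ and a tolerance
$\tau\geq 1/\poly(n)$. It receives an arbitrary number within $\tau$ of
$\expec[\Gamma(x,y,f(x),f(y))]$.

A {\em rectangle} is a product of $n$ intervals of $[b]$. A UBOX of size $s$
equals $1$ on a union of $s$ rectangles and $-1$ elsewhere; for $b=2$ this is
a DNF. A TOP of size $s$ is a function
$\sgn(\sum_a w_a(-1)^{a\cdot x})$ on $[2]^n$, with integer weights such that
$\sum_a|w_a|\leq s$. We put $\sgn(0)=1$.

A class is {\em learnable} if, for every target of size $s$ in it, one can
find with probability at least $1-\delta$ a hypothesis of error at most
$\eps$, in time $\poly(n,s,1/\eps,\log(1/\delta))$. We assume that $s$ is
known; otherwise one tries $s=1,2,4,\ldots$ and tests each hypothesis on
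fresh examples. {\em Weak} learning asks only for error
$\frac12-1/\poly(n,s)$, with some constant positive probability.

\subsection{Fourier Analysis}

For $c\in[b]^n$, let $|c|$ be the number of nonzero components of $c$, and
let $c_S\in[b]^n$ agree with $c$ on $S$ and vanish elsewhere. The $i$-th
{\em prefix} of $c$ is $c^{(i)}=c_{\{1,\ldots,i\}}$.

Write $\chi_c(x)=\omega_b^{c\cdot x}$, where $\omega_b$ is a primitive $b$-th
root of unity, and $\hat r(c)=\expec[r\chi_c]$. The $\chi_c$ form an
orthonormal basis, so $r=\sum_c\hat r(c)\chi_c^*$, and Parseval's identity
reads
\[
\expec[rg^*]=\sum_c\hat r(c)\,\hat g(c)^*.
\]
By Hoeffding's inequality, the mean of a real or complex random variable
bounded by a constant can be estimated within $\lambda$, except with
probability $\delta$, by averaging $O(\lambda^{-2}\log(2/\delta))$
independent samples. Our algorithms make polynomially many such estimates,
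each from fresh examples. By a union bound, we may assume in the analysis
that they are all accurate.

\section{Negative Result for Parities}\label{sec:neg}

Here $b=2$. For a query $\Gamma$, let
$\mu(a)=\expec[\Gamma(x,y,\chi_a(x),\chi_a(y))]$ be its exact value on the
target $\chi_a$. Put
\[
\beta=\left(\frac{1+\rho^2}{2}\right)^n,
\qquad\mbox{so that}\qquad 2^{-n}\leq\beta\leq e^{-(1-\rho)n/2}.
\]

\begin{lemma}\label{lem:var}
If $a$ is uniform over $[2]^n$, then $\var_a[\mu(a)]\leq 9\beta$.
\end{lemma}
\begin{proof}
Let $(x',y')$ be an independent copy of $(x,y)$. By bilinearity of
covariance,
\[
\var_a[\mu(a)]=\expec\Big[\cov_a\big(\Gamma(x,y,\chi_a(x),\chi_a(y)),\
\Gamma(x',y',\chi_a(x'),\chi_a(y'))\big)\Big].
\]
The covariance is always at most $1$. It is $0$ when the spans of $\{x,y\}$
and $\{x',y'\}$ over $\mathbb{F}_2$ meet only in $0$, because a uniformly
random linear form has independent restrictions to two such subspaces.

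Otherwise one of $x,y,x+y$ equals one of $x',y',x'+y'$. In eight of these
nine equations one side is uniform and independent of the other, so each
holds with probability $2^{-n}$. The ninth is $x+y=x'+y'$. The bits of its
two sides are independent with mean $p=(1-\rho)/2$, so it holds with
probability $(p^2+(1-p)^2)^n=\beta$.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{Ro06}}]\label{thm:neg}
If $1-\rho=\omega(\log n)/n$, then no NS-SQ algorithm weakly learns parities.
More precisely, for any $\rho$ and any randomized algorithm making at most
$Q$ queries of tolerance at least $\tau$, there are a parity and a valid
oracle on which the algorithm attains error at most $\frac12-\gamma$ with
probability at most
\[
\frac{9Q\beta}{\tau^2}+\frac{2^{-n}}{4\gamma^2}.
\]
\end{theorem}
\begin{proof}
On the target $\chi_a$, let the oracle answer a query by
$\bar\mu=\expec_{a'}[\mu(a')]$ if this is within $\tau$ of $\mu(a)$, and by
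$\mu(a)$ otherwise. Fix the coins of the algorithm and run it, for at most
$Q$ queries, with the answers $\bar\mu$. This run does not depend on $a$. By
Lemma~\ref{lem:var} and Chebyshev's inequality, it is the true run for all
but a fraction $9Q\beta/\tau^2$ of the $a$'s. Its output $h$ has error at
most $\frac12-\gamma$ on $\chi_a$ only if $\hat h(a)\geq2\gamma$, and by
Parseval's identity there are at most $1/(4\gamma^2)$ such $a$'s. Averaging
over the coins gives the bound for a uniform $a$, hence for some $a$.

If $1-\rho=\omega(\log n)/n$ and $Q,1/\tau,1/\gamma$ are polynomial in $n$,
the bound is $n^{-\omega(1)}$.
\end{proof}

For parities of the first $k$ variables, apply the same proof to the first
$k$ bits of $x,y,x',y'$. This gives the bound with $k$ in place of $n$, so at
constant noise rate $k=\omega(\log n)$ is already hard.

\section{Goldreich--Levin Search in Random Walk Models}\label{sec:search}

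Given a pair oracle, define the {\em visibility} of $c\in[b]^n$ to be
\[
v(c)=\min_{1\leq i\leq n}\prob\big[c_S=c^{(i)}\big].
\]
With membership queries, one cuts every frequency down to its $i$-th prefix
by choosing $S=\{1,\ldots,i\}$. If $c$ has few nonzero components, a random
$S$ does the same to $c$ fairly often by chance. This is all that the search
needs.

\begin{lemma}\label{lem:models}
Each of the three models provides, with polynomial overhead, a pair oracle
such that $v(c)\geq q^{|c|}/n$ for all $c$. Here $q=\min\{\rho,1-\rho\}$ for
NS, $q=1/2$ for RW, and $q=1$ for CRW.
\end{lemma}
\begin{proof}
In NS, the event $c_S=c^{(i)}$ prescribes, for each of the $|c|$ nonzero
components of $c$, whether it lies in $S$. Its probability is thus at least
$q^{|c|}$.

RW simulates NS with $\rho=1/2$, as in~\cite{BMOS05}. When the walk moves, we
see which component was updated. When it does not, that component is
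conditionally uniform and independent of everything else, so we may draw it
ourselves. Wait until all components have been updated, and call the current
point $x$. Then draw $m$ from $\mathrm{Bin}(n,1/2)$, wait until the set $S$
of components updated after $x$ has size $m$, and call the current point $y$.
By symmetry $S$ is a uniform subset. The waiting rules ignore the values
written, so repeating this yields independent examples with the right law.
Each wait exceeds $t$ steps with probability at most $ne^{-t/n}$.

In CRW we sample pairs as in~\cite{Ro06}. Draw $i$ uniformly from
$\{1,\ldots,n\}$, read $x$ at the end of a fresh full cycle, and read $y$
after $i$ more steps. Then $S=\{1,\ldots,i\}$, so $v(c)\geq 1/n$.
\end{proof}

The next two lemmas hold for any pair oracle. In both, $r:[b]^n\to[-2,2]$ is
a function whose value at $x$ can be computed efficiently from $x$ and
$f(x)$.

\begin{lemma}\label{lem:weight}
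For every $a\in[b]^n$,
\[
W(a):=\expec\big[r(x)\,r(y)\,\chi_a(x-y)\,\ind\{a_S=a\}\big]
=\sum_c|\hat r(c)|^2\,\prob[c_S=a].
\]
In particular $W\geq0$ and $\sum_aW(a)=\expec[r^2]\leq4$.
\end{lemma}
\begin{proof}
Given $S$, the vector $z=x-y$ is independent of $x$ and uniform among the
vectors vanishing outside $S$. By Parseval's identity,
\[
\expec_x[r(x)r(x-z)]\,\chi_a(z)=\sum_c|\hat r(c)|^2\chi_{a-c}(z).
\]
The average of $\chi_{a-c}(z)$ over $z$ is $\ind\{c_S=a_S\}$, and multiplying
by $\ind\{a_S=a\}$ turns this into $\ind\{c_S=a\}$. Now average over $S$.
\end{proof}

\begin{lemma}\label{lem:search}
Given $\theta\in(0,1]$, in time $\poly(n,1/\theta,\log(1/\delta))$ one can
compute a list which, with probability at least $1-\delta$, contains every
$c$ such that $v(c)|\hat r(c)|^2\geq\theta^2$.
\end{lemma}
\begin{proof}
Start from $L_0=\{0\}$. For $i=1,\ldots,n$, take each vector of $L_{i-1}$,
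give its $i$-th component each of the $b$ possible values, and estimate $W$
at the resulting vectors within $\theta^2/3$. Let $L_i$ consist of those
whose estimate is at least $2\theta^2/3$. Output $L_n$.

Every member of $L_i$ has $W\geq\theta^2/3$, so $|L_i|\leq12/\theta^2$. This
bounds the time. If $v(c)|\hat r(c)|^2\geq\theta^2$, the term of $c$ in
Lemma~\ref{lem:weight} alone gives $W(c^{(i)})\geq\theta^2$ for all
$i\geq1$. By induction $c^{(i)}\in L_i$, and so $c\in L_n$.
\end{proof}

In CRW, where $v\geq1/n$, this lists all large coefficients, which is the one
task for which the Harmonic Sieve uses membership queries. We finish instead
with the iteration of~\cite{Fe12}.

\begin{theorem}\label{thm:fit}
Given a pair oracle for any $f:[b]^n\to\{1,-1\}$ and $\theta\in(0,1]$, in
time $\poly(n,1/\theta,\log(1/\delta))$ one can find $h:[b]^n\to[-1,1]$ such
that, with probability at least $1-\delta$, the residual $r=f-h$ satisfies
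$v(c)|\hat r(c)|^2\leq\theta^2$ for all $c$.
\end{theorem}
\begin{proof}
Start from $h=0$ and repeat the following round. Apply Lemma~\ref{lem:search}
to $r=f-h$, and for each listed $a$ compute an estimate $z_a$ of $\hat r(a)$
within $\theta/4$. If $|z_a|<3\theta/4$ for all of them, stop. The conclusion
then holds on the list because $v\leq1$, and off the list by
Lemma~\ref{lem:search}.

Otherwise pick $a$ with $|z_a|\geq3\theta/4$, so that
$|\hat r(a)|\geq\theta/2$. Replace each $h(x)$ by the point of $[-1,1]$
nearest to the complex number $h(x)+z_a\chi_a^*(x)$. Passing to this nearest
point cannot increase the distance to $f(x)\in[-1,1]$. Hence the new value of
$\expec[r^2]$ is at most
\[
\expec\big[|r-z_a\chi_a^*|^2\big]
=\expec[r^2]-|\hat r(a)|^2+|\hat r(a)-z_a|^2
\leq\expec[r^2]-\frac{3\theta^2}{16}.
\]
Since $\expec[r^2]$ starts at $1$, there are $O(1/\theta^2)$ rounds. We store
$h$ as the sequence of its corrections, so it can be evaluated in polynomial
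time.\footnote{A correction adds $\mathrm{Re}(z_a\chi_a^*)$, which takes at
most $b$ values, and clips to $[-1,1]$. Rounding these values to dyadic
rationals within $\theta^2/100$ changes $\expec[r^2]$ by at most
$\theta^2/25$, so finite precision suffices.}
\end{proof}

To bound the error of $\sgn(h)$, let $P$ be any real function with $fP\geq1$
everywhere. Since $|h|\leq1$ we have $fr=|r|$, and therefore
$rP=(fr)(fP)\geq|r|$. Also $|r|\geq1$ wherever $\sgn(h)\neq f$. Thus
\begin{equation}\label{eq:sign}
\prob[\sgn(h)\neq f]\leq\expec[|r|]\leq\expec[rP].
\end{equation}

\begin{corollary}[{\cite[Corollary 1]{Ro06}}]\label{cor:top}
The class of TOPs is learnable from a cyclic random walk.
\end{corollary}
\begin{proof}
Let $f=\sgn(\sum_aw_a\chi_a)$ have size $s$. The weights are integers, so
$P=1+2\sum_aw_a\chi_a$ satisfies $fP\geq1$. By Lemma~\ref{lem:models} and
Theorem~\ref{thm:fit} we can make $|\hat r(c)|\leq\theta\sqrt n$ for all $c$,
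and then $\expec[rP]\leq(2s+1)\theta\sqrt n$. Take
$\theta=\eps/((2s+1)\sqrt n)$ and use~(\ref{eq:sign}).
\end{proof}

\section{Learning Unions of Rectangles}\label{sec:ubox}

A rectangle either has small volume or depends on few components. In both
cases it has little correlation with the residual of Theorem~\ref{thm:fit}.
This is the usual distinction between long and short terms, as
in~\cite{Ja97,BF02,Fe12}.

\begin{theorem}[{\cite[Theorem 4 and Corollary 1]{Ro06}}]\label{thm:ubox}
For all constants $b\geq2$ and $\rho\in(0,1)$, unions of rectangles over
$[b]^n$ are learnable in each of the NS, RW and CRW models.
\end{theorem}
\begin{proof}
Let $f$ be given by the rectangles $R_1,\ldots,R_s$, and let $q$ be as in
Lemma~\ref{lem:models}. Set
\[
\eta=\frac{\eps}{2s+1},\qquad K=b\ln\frac{2}{\eta},\qquad
\theta=\frac{\eta}{\sqrt n}\left(\frac{\sqrt q}{b}\right)^{K}.
\]
As $b$ and $q$ are constants, $1/\theta$ is polynomial in $n$, $s$ and
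$1/\eps$. Theorem~\ref{thm:fit} gives a function $h$ whose residual satisfies
$|\hat r(c)|\leq\theta\sqrt n\,q^{-|c|/2}$ for all $c$. We output $\sgn(h)$.

We claim that $|\expec[r\ind_R]|\leq\eta$ for every rectangle $R$, including
$[b]^n$ itself. Let $k$ be the number of sides of $R$ that differ from $[b]$.
If $k\geq K$, then
\[
|\expec[r\ind_R]|\leq2\,\prob[x\in R]\leq2(1-1/b)^k\leq2e^{-K/b}=\eta.
\]
If $k<K$, we use that $\ind_R$ depends on only $k$ components. It has at most
$b^k$ nonzero Fourier coefficients, each of modulus at most $1$ and at a
frequency with $|c|\leq k$. Parseval's identity gives
\[
|\expec[r\ind_R]|\leq b^k\,\theta\sqrt n\,q^{-k/2}\leq\eta.
\]

Finally, $P=2\sum_j\ind_{R_j}-1$ satisfies $fP\geq1$. By~(\ref{eq:sign}) and
the claim, the error of $\sgn(h)$ is at most
$\expec[rP]\leq(2s+1)\eta=\eps$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BF+94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich.
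Weakly learning DNF and characterizing statistical query learning using
Fourier analysis. In {\em STOC}, 1994.

\bibitem{BKW03}
A.~Blum, A.~Kalai and H.~Wasserman.
Noise-tolerant learning, the parity problem, and the statistical query model.
{\em J. ACM} 50, 2003.

\bibitem{BF02}
N.~Bshouty and V.~Feldman.
On using extended statistical queries to avoid membership queries.
{\em J. Mach. Learn. Res.} 2, 2002.

\bibitem{BMOS05}
N.~Bshouty, E.~Mossel, R.~O'Donnell and R.~Servedio.
Learning DNF from random walks. {\em J. Comput. System Sci.} 71, 2005.

\bibitem{Fe12}
V.~Feldman. Learning DNF expressions from Fourier spectrum.
In {\em COLT}, 2012. arXiv:1203.0594.

\bibitem{FG17}
V.~Feldman and B.~Ghazi. On the power of learning from $k$-wise queries.
In {\em ITCS}, 2017. arXiv:1703.00066.

\bibitem{GL89}
O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions.
In {\em STOC}, 1989.

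\bibitem{Ja97}
J.~Jackson. An efficient membership-query algorithm for learning DNF with
respect to the uniform distribution. {\em J. Comput. System Sci.} 55, 1997.

\bibitem{JW14}
J.~Jackson and K.~Wimmer. New results for random walk learning.
{\em J. Mach. Learn. Res.} 15:3815--3846, 2014.

\bibitem{KST09}
A.~Kalai, A.~Samorodnitsky and S.-H.~Teng. Learning and smoothed analysis.
In {\em FOCS}, 2009.

\bibitem{Ke98}
M.~Kearns. Efficient noise-tolerant learning from statistical queries.
{\em J. ACM} 45, 1998.

\bibitem{KM93}
E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier
spectrum. {\em SIAM J. Comput.} 22, 1993.

\bibitem{LMN93}
N.~Linial, Y.~Mansour and N.~Nisan. Constant depth circuits, Fourier
transform, and learnability. {\em J. ACM} 40, 1993.

\bibitem{OD14}
R.~O'Donnell. {\em Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{Ro06}
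S.~Roch. On learning thresholds of parities and unions of rectangles in
random walk models. arXiv:cs/0605048, 2006.

\end{thebibliography}

\end{document}
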